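# Existence and Lattice Independence of the Dynamical Exponent of the Planar Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that single-spin flip dynamics for the critical nearest-neighbor Ising model on an $L\times L$ torus has relaxation time $L^{z+o(1)}$, with one exponent $z$ for all doubly periodic isoradial lattices. These include the square, triangular and honeycomb lattices. The exponent is unchanged when bounded clusters of hidden spins are inserted or traced out. It therefore also governs the critical Kagomé ferromagnet, the many-spin models obtained from isoradial ones in this way, and their Boltzmann machines. The proof attaches a finite-valued hidden spin to each large block, so that different lattices and scales can be compared through a common hidden layer. It uses known equilibrium results, two of them from a 2026 preprint. The value of $z$ is not determined, and non-integrable perturbations are not covered.

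## I. INTRODUCTION

Monte Carlo updates near a critical point are judged by the dynamical exponent $z$, the slope of the relaxation time against the linear size on a logarithmic plot. Yoshioka, Akagi and Katsura [1] use this measure when they rewrite a many-spin model on the Kagomé lattice as a Boltzmann machine (BM) and test a cluster update against the single-spin flip (SSF). Such comparisons presuppose that the slope has a limit. They also treat the SSF exponent as a property of the critical point, independent of the lattice. This is the hypothesis of dynamic universality [2]. For the planar Ising model, simulations give $z\approx2.17$ [3], with the same value on the square, triangular and honeycomb lattices [4].

Rigorous results stop short of both statements. Lubetzky and Sly [5] bounded the critical relaxation time on the square lattice between $L^{7/4}$ and an unspecified power of $L$. Masaoka, Soejima and Watanabe [6] raised the lower exponent to 2. Lattice independence is known for equilibrium quantities [7,8], but the methods behind it do not reach the dynamics. To our knowledge, even the existence of $z$ has remained open.

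In this work we prove both statements. A planar graph is *isoradial* if each face is inscribed in a unit circle centered inside that face. An edge of length $2\cos\theta_e$ carries the critical coupling $\tanh J_e=\tan(\theta_e/2)$. Let $t_{\rm rel}(L)$ be the inverse spectral gap of the heat-bath SSF, with rate one per site, on the torus of $L\times L$ periods.

**Theorem 1.** There is a finite constant $z$ such that, for the critical Ising model on every doubly periodic isoradial graph,
$$\lim_{L\to\infty}\frac{\log t_{\rm rel}(L)}{\log L}=z .$$

The same holds for any reversible single-site rates bounded away from zero and infinity, since their Dirichlet forms are comparable.

Call two periodic finite-range Hamiltonians with finite couplings *related* if one arises from the other by tracing out a periodic set of spins whose connected components have bounded size. The transformations of Ref. [1] are of this kind.

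**Corollary 2.** A model joined to a critical doubly periodic isoradial model by a finite chain of such relations has the same exponent $z$. This includes the critical nearest-neighbor ferromagnet on the Kagomé lattice.

The proof compares two time scales. One is the time needed to equilibrate a box, and it bounds $t_{\rm rel}$ from above. The other is the time for which a local observable can remember the magnetization of the box, and it bounds $t_{\rm rel}$ from below. We show that they agree on the square lattice. We then carry both bounds between scales and lattices through a layer of hidden spins. The strategy resembles the comparison of Poincaré and resistance constants on Sierpiński carpets [9]. The use of Dobrushin's condition for a critical model conditioned on block spins goes back to Haller and Kennedy [10].

Section II constructs the hidden layer. Section III treats the square lattice, the isoradial lattices and the Kagomé lattice in turn, and Sec. IV discusses the scope of the result. Appendix A shows that block magnetizations carry all long-range information. Appendices B and C construct the slow local observables.

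## II. HIDDEN SPINS FOR LARGE BLOCKS

In this section we attach one hidden spin to each block, so that the visible spins are weakly dependent given the hidden ones.

### A. Equilibrium facts and two time scales

Let $\mu$ be the Gibbs measure in the plane, with expectation $\langle\cdot\rangle$ and $L^2$ norm $\|\cdot\|$. Squares are axis-parallel, and $aQ$ is the concentric dilate of $Q$. Let $P_U$ be the conditional expectation given the spins outside $U$, and put
$$V_U(f)=\|f-P_Uf\|^2,\qquad \mathcal E_U(f)=\sum_{x\in U}V_{\{x\}}(f).$$
Both increase with $U$. The SSF Dirichlet form $\mathcal E$ is the sum over all sites. Constants hidden in $\lesssim$ do not depend on the scales. We use three known facts.

**(F1)** [11, Theorem 1.1]. Take a finite ferromagnet with arbitrary fields and some spins pinned. Let $I,J$ be disjoint sets of unpinned sites. Let $q$ be the probability that they are connected in the zero-field Fortuin–Kasteleyn (FK) model with the pinned sites deleted and $I,J$ wired separately. Then changing the spins on $J$ changes the probability of each configuration on $I$ by a factor at most $e^{4\operatorname{artanh}q}$. We also use the inequality behind this result: a two-spin covariance in arbitrary fields is at most its zero-field value [12].

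**(F2)** [7]. The critical FK probability of a primal or dual crossing of a rectangle is bounded below in terms of its aspect ratio, uniformly in boundary conditions at a comparable distance.

**(F3)** [8,13]. Correlations of spins at separations of order $r$, multiplied by $r^{1/8}$ per spin, converge to lattice-independent limits, in simply connected plus domains and in the plane. In particular $\langle\sigma_x\sigma_y\rangle\asymp|x-y|^{-1/4}$, and the magnetization at the center of a plus square of side $r$ is of order $r^{-1/8}$.

Dual circuits from (F2) give two consequences of (F1), both valid with arbitrary fields and pins.

- **Bounded density.** If $I$ or $J$ has diameter at most $r$ and their distance is at least $\delta r$, the factor in (F1) is at most $C_\delta$. To see this, cover that set by small patches and treat them one at a time.
- **Small patch.** If one of the sets has diameter $s$ and their distance is $r\gg s$, the factor is $1+O((s/r)^\theta)$ for some $\theta>0$.

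Suppose that the conditional law of a σ-field $\mathcal F_2$ given $\mathcal F_1$ varies by at most $\varrho^2<1$ in total variation. Their maximal correlation is then at most $\varrho$, so
$$\operatorname{Var}f\le(1-\varrho)^{-1}\big[E\operatorname{Var}(f|\mathcal F_1)+E\operatorname{Var}(f|\mathcal F_2)\big].\tag{1}$$
As in Ref. [5], bounded density and repeated overlapping bisection now give
$$V_U(f)\le Ck^C\sum_jV_{U_j}(f).\tag{2}$$
Here $U$ is a rectangle or a torus of diameter $r$, and every subset of $U$ of diameter $r/k$ lies in some $U_j$.

Conditioning outside disjoint discs bounds a spin correlation by $\prod_iC(1+d_i)^{-1/8}$, where $d_i$ is the distance from the $i$-th point to the nearest other point. The standard summation of this bound [14] over a square $Q$ of side $r$ gives
$$\sum_{x_1,\dots,x_n\in Q}|\langle\sigma_{x_1}\cdots\sigma_{x_n}\rangle|^p\le C^nn^{pn/16}r^{(2-p/8)n},\qquad p=1,2.\tag{3}$$
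Let $M_Q$ be $r^{-15/8}\sum_{x\in Q}\sigma_x$ divided by the density of sites. By (F3) and Eq. (3), finitely many $M_Q$ converge jointly to a lattice-independent law as the scale grows. All their exponential moments stay bounded.

The two time scales are defined as follows.

- $\tau(r)$ is the least constant such that $V_Q(f)\le\tau(r)\,\mathcal E_{2Q}(f)$ for all $f$ and all squares $Q$ of side at most $r$.
- $\kappa(r;\eta)$ is the supremum of those $t$ for which every square $Q$ of side $r$ carries a function $\psi(\sigma_Q)$ with $\|\psi-M_Q\|\le\eta$ and $\mathcal E(\psi)\le1/t$.

The first inequality holds for each boundary condition outside $2Q$ separately, because $f$ may be multiplied by its indicator. Equation (2), bounded density and the choice $\psi=M_Q$ give, for small $\eta$ and large $r$ and $L$,
$$\tau(2r)\lesssim\tau(r),\qquad r^{7/4}\lesssim\kappa(r;\eta)\lesssim\tau(r),\qquad\kappa(cL;\eta)\lesssim t_{\rm rel}(L)\lesssim\tau(L).\tag{4}$$

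### B. Choice of the hidden layer

A function is *coarse of complexity* $\Lambda$ in a square $Q$ if it is a $\Lambda$-Lipschitz function, bounded by $\Lambda$, of the magnetizations $M_q$ of a uniform dyadic subdivision of $Q$ into at most $\Lambda$ squares. The following is proved in Appendix A.

**Proposition 3.** Fix $0<a<a'\le1$ and $\eta>0$. There is $\Lambda$ such that the following holds for every large square $Q$. For each $G$ depending on the spins outside $a'Q$, with $|G|\le1$, there is a coarse $\tilde G$ of complexity $\Lambda$, depending only on $a'Q\setminus aQ$, such that
$$|\tilde G|\le1,\qquad\|\tilde G\|\le\|G\|+\eta,\qquad|\langle(G-\tilde G)F\rangle|\le\eta$$
for all $F$ depending on $aQ$ with $|F|\le1$. The same holds with inside and outside exchanged.

Tile the plane by square *cells* $b$ of side $\ell$. Give each an *interior* $S_b=(1-\delta_b)b$, with $\delta_0/2\le\delta_b\le\delta_0$. The rest of the plane is a network of corridors.

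Delete the interiors. By (F2), an FK path then traverses a given corridor segment with conditional probability at most $e^{-c/\delta_0}$. Fix $\delta_0$ small and count paths of segments. By (F1), when all other interiors are pinned, the influence between two cells at a distance of $d$ cells is
$$O(e^{-d}).\tag{5}$$

The hidden spin $Y_b$ is drawn from a *channel* $p_b(a|\sigma_{S_b})$, independently for different cells. The alphabet has bounded size, and $p_b$ is bounded below by a positive constant. Write $\mu^\omega$ for the Gibbs law with boundary condition $\omega$ outside $b$. The channel is *concentrating* if
$$\big\|\mu^\omega(\sigma_{S_b}\in\cdot\mid Y_b=a)-\mu(\sigma_{S_b}\in\cdot\mid Y_b=a)\big\|_{\rm TV}\le\eta_0\tag{6}$$
for every $\omega$ and every symbol $a$. With $C$ a bound for the constant in Eq. (5), we fix $\eta_0$ so that
$$\sum_{b'\ne b}\min\big(2\eta_0,Ce^{-d(b,b')}\big)\,e^{d(b,b')/2}\le\tfrac12.\tag{7}$$

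**Lemma 4.** Fix two lattices, possibly equal.

(i) For any two sufficiently large cells, one on each lattice, there is a *common channel*. It is given on both by the same coarse functions of bounded complexity, and it is concentrating on both.

(ii) There are constants $\eta_*$ and $n_*$ such that every large cell has a concentrating *slow channel* with $\sum_a\mathcal E(p_b(a|\cdot))\lesssim1/\kappa(\ell/n_*;\eta_*)$.

*Proof.* Put $S^*=(1-\delta_0/2)b$, and let $D_\omega$ be the density of $\mu^\omega$ relative to $\mu$ on $S^*$. By the Markov property, $D_\omega(\alpha)=\langle G_\omega F_\alpha\rangle$. Here $G_\omega$ and $F_\alpha$ are bounded densities that depend on two separated contours in $b\setminus S^*$. Coarse functions of a given complexity are totally bounded in $L^1$, uniformly in the scale. For any $\eta>0$, Proposition 3 therefore gives a bounded number $N$ of boundary conditions $\omega_j$ such that each $D_\omega$ is uniformly within $\eta$ of some $D_{\omega_j}$.

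Next take $k$ equally spaced squares between $(1-\delta_0)b$ and $S^*$. The conditional expectations of $D_{\omega_j}$ on these squares form bounded martingales. For some consecutive pair $S'\subset S$, all their increments, on both lattices, have squared norm $O(N/k)$.

Let $H$ and $F$ be the conditional expectations of one $D_{\omega_j}$ on $S$ and $S'$. Since $H$ depends only on the boundary spins of $S$, Proposition 3 applies to it. Using $\langle HF\rangle=\|F\|^2$, we obtain a coarse $\tilde H$ on $S$ with
$$\|\tilde H-F\|^2\le\|H\|^2-\|F\|^2+1/k .$$
Thus $\|\tilde H-H\|^2=O(N/k)$. We set $S_b=S$.

Collect the functions $\tilde H$ from both lattices into one vector. On a fixed cube containing its range, choose a Lipschitz partition of unity with supports of diameter $\eta$. It defines a channel with $n$ symbols, where $n$ does not depend on $k$. Merge all symbols of probability below $\eta/n^2$ on the first lattice with its most likely symbol. With probability $\eta^2/n^2$, replace the output by a uniform symbol.

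The symbol probabilities are asymptotically equal on the two lattices. On either one, given any symbol, the vector is within $O(\eta)$ of a constant in conditional $L^1$ norm. For large $k$ the same is true of each $H$, and hence of the density on $S$ of every $\mu^\omega$. These densities are bounded below, so Eq. (6) holds with $\eta_0/2$ when $\eta$ is small. This proves (i).

For (ii), express the channel through the $M_q$ of a fixed $n_*\times n_*$ subdivision. Replace each $M_q$ by its approximation $\psi_q$. For small $\eta_*$, bounded density shows that Eq. (6) survives. The Lipschitz bound controls $\mathcal E$. ∎

From now on $\kappa(r)=\kappa(r;\eta_*)$.

### C. Transformation of variances and Dirichlet forms

Let $U$ be a square of at most $R\times R$ cells with concentrating channels. Let $\xi$ denote the spins outside $U$, and put $w=\lceil C_0\log R\rceil$ with $C_0$ large. For functions $f(\sigma)$ and $g(Y,\xi)$, define
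$$\hat f=E[f\mid Y,\xi],\qquad\check g=E[g\mid\sigma],$$
$$\mathcal D_U(f)=\sum_qV_q(f),\qquad\mathcal G_U(g)=\sum_{b\subset U}\sum_a\|g(Y^{b,a})-g(Y)\|^2 .$$
Here $q$ runs over the squares of $2\times2$ cells in $U$, and $Y^{b,a}$ is $Y$ with $Y_b$ replaced by $a$.

**Lemma 5.** The following hold, also conditionally on $\xi$.

(i) $\|f-\hat f\|^2\le4\sum_QV_Q(f)\lesssim w^C\mathcal D_U(f)$. The sum runs over the pieces into which four grids of mesh $2w\ell$ cut $U$.

(ii) $\mathcal G_U(\hat f)\lesssim\|f-\hat f\|^2$.

(iii) $\|g-\check g\|^2+\mathcal D_U(\check g)\lesssim\mathcal G_U(g)$. For slow channels, $\kappa(\ell/n_*)\,\mathcal E_U(\check g)\lesssim\mathcal G_U(g)$.

(iv) Let $A$ be a set of cells at a distance of $d$ cells from $\partial U$. Changing $\xi$ changes the law of $\sigma_A$ given $Y$ by $O(R^Ce^{-cd})$ in total variation. It changes the law of $Y_A$ given $Y_{U\setminus A}$ by a factor $\exp O(R^Ce^{-cd})$.

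*Proof.* Fix $Y=y$ and trace out the corridors. The law of one interior given the others is a mixture of the laws in Eq. (6). By Eqs. (5)–(7), Dobrushin's condition holds with exponential weights, for every $y$ and in every rectangle of cells. Boundary influences on the interiors, and their covariances, therefore decay exponentially [15]. Once the interiors near $A$ are coupled, Eq. (5) couples the corridors in $A$.

This proves the first part of (iv), even when $d$ is only the distance to the changed part of the boundary. Replacing $y_b$ by $a$ multiplies the probability of $y$ by the conditional mean of
$$\rho_{b,a}=p_b(a|\sigma_{S_b})/p_b(y_b|\sigma_{S_b}),$$
which is bounded above and below. Changing the symbols in $A$ one at a time gives the second part.

For (i), apply Eq. (1) given $y$ to the rows of cells with index $0$ and $w$ modulo $2w$. The decay just proved gives $\varrho\le1/2$. Given either family of rows, the strips between them are independent, so the conditional variance is at most the sum of the strip variances. Repeat with columns in each strip. Averaging over $y$ gives the first inequality, since conditioning on $Y$ lowers expected conditional variances. Equation (2) gives the second.

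For (ii), the change of $\hat f$ from $y$ to $y^{b,a}$ is $\operatorname{Cov}_y(f,\rho_{b,a})/E_y\rho_{b,a}$. The covariance matrix of the $\rho_{b,a}$ has bounded operator norm. The squares of these changes therefore sum to at most $C\operatorname{Var}_yf$.

In (iii), the Efron–Stein inequality bounds $\|g-\check g\|^2$. Setting the four symbols in $q$ to a fixed value before averaging removes the dependence on $\sigma_q$, so $V_q(\check g)\lesssim\mathcal G_q(g)$.

Finally, write $\check g=\sum_ap_b(a|\sigma_{S_b})g_{b,a}$, where $g_{b,a}=E[g(Y^{b,a})|\sigma]$ depends only on spins outside $b$. The change $\nabla_x$ under a flip at $x\in S_b$ satisfies
$$|\nabla_x\check g|^2\le\sum_a|\nabla_xp_b(a|\cdot)|^2\sum_a(g_{b,a}-g_{b,1})^2 .$$
Bounded density decouples the two factors. Summing over $x$ and $b$, Lemma 4(ii) gives the last claim. ∎

## III. SINGLE-SPIN FLIP DYNAMICS

We first show that the two time scales agree on the square lattice. We then use the hidden layer to change the scale and the lattice. A subscript $0$ refers to the square lattice.

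### A. Ising model on square lattice

**Proposition 6.** For every $\eta>0$ and all large $r$, $\tau_0(r)\le C_\eta\,\kappa_0(r;\eta)$.

Let $U$ be a square of side $s$ and center $x_U$. A *$c$-probe* in $U$ is an odd function $\varphi(\sigma_U)$ with $|\varphi|\le1$ and
$$\langle\varphi\sigma_x\rangle\ge c\,s^{1/8}|x-x_U|^{-1/4}\qquad\text{for all }x\notin2U .$$
Let $t_c(s)$ be the supremum of $1/\mathcal E(\varphi)$ over such probes, or zero if there are none. The next two lemmas concern the square lattice and are proved in Appendices B and C.

**Lemma 7.** Fix $a<1$, $\Lambda$ and $\zeta>0$. There are $c,C>0$ such that every large $U$ admits an exploration $\mathcal F$ of spins outside $aU$ with the following properties. It reveals $\xi=\sigma_{U^c}$, and it leaves the Gibbs law on the unexplored sites. If $H_t$ is the SSF semigroup on those sites and $t=C(1+t_c(s))$, then
$$E[\operatorname{Var}(H_tG\mid\mathcal F)\mid\xi]\le\zeta$$
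for every $\xi$ and every coarse $G$ of complexity $\Lambda$ depending on $aU$.

**Lemma 8.** Fix $c,\eta>0$. If $s$ and $r/s$ are large enough, then $\kappa_0(r;\eta)\gtrsim(r/s)^{7/4}t_c(s)$.

*Proof of Proposition 6.* Fix small $\epsilon,\gamma>0$. Divide $U$ into $R\times R$ cells with coarse concentrating channels. Take $R$ to be a power of two so large that $2w/R\le\epsilon$. For a function $f$, put $G=E[\hat f|\sigma]$. Lemma 5(i) gives
$$\|f-G\|^2\le K_1\tau_0(\epsilon s)\,\mathcal E_{2U}(f),$$
where $K_1$ does not depend on $\epsilon$.

Every configuration of $Y$ has probability bounded below in terms of $R$. For each $\xi$, therefore, $G-E[f|\xi]$ equals $\operatorname{Var}(f|\xi)^{1/2}$ times a coarse function of bounded complexity. It depends only on $aU$, with $a=1-\delta_0/(2R)$.

Use the exploration of Lemma 7 and write
$$f=(f-H_tf)+H_t(f-G)+H_tG .$$
The first term has squared norm at most $t\,\mathcal E_U(f)$. Also $V_{U/2}(f)\le E\operatorname{Var}(f|\mathcal F)$. Taking $\zeta=\gamma/3$, we obtain
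$$V_{U/2}(f)\le3K_1\tau_0(\epsilon s)\mathcal E_{2U}(f)+C(1+t_c(s))\mathcal E_U(f)+\gamma V_U(f).\tag{8}$$
After increasing $C$, this also holds for squares of bounded size.

Now let $Q$ have side at most $r$. Choose Whitney squares $U_i$, of side comparable to their distance from $\partial(2Q)$. Arrange that the $U_i/4$ cover the interior of $2Q$ and that the $2U_i\subset2Q$ have bounded overlap. By Eq. (2),
$$V_Q(f)+\sum_iV_{U_i}(f)\lesssim\sum_iV_{U_i/2}(f).$$
Sum Eq. (8) over $i$, and fix $\gamma$ small enough to absorb its last term. This gives
$$\tau_0(r)\le K\tau_0(\epsilon r)+Cu(r),\qquad u(r)=\sup_{1\le s\le r}(r/s)^{7/4}(1+t_c(s)),$$
with $K$ independent of $\epsilon$.

Choose $\epsilon$ so that $K\epsilon^{7/4}\le1/2$. Since $u(\epsilon r)\le\epsilon^{7/4}u(r)$, iteration yields $\tau_0(r)\lesssim u(r)$. Lemma 8 and $\kappa_0(r;\eta)\gtrsim r^{7/4}$ give $u(r)\lesssim\kappa_0(C_\eta r;\eta)$. The doubling bound in Eq. (4) completes the proof. ∎

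### B. Ising model on isoradial lattices

Fix a doubly periodic isoradial lattice, which may be the square lattice itself. Give it cells of side $\ell$, and give the square lattice cells of side $\ell'$. Equip corresponding cells with a common channel.

For a fixed number of cells, the probability of each configuration of $Y$ is bounded below. It is also the mean of a function of finitely many $M_q$, with bounded supremum and Lipschitz constant. Thus, when $\ell$ and $\ell'$ are large, the two laws of $Y$ agree within a factor 2.

**Proposition 9.** There is $C$ such that, for every large $R$ and all $\ell,\ell'\ge\ell_0(R)$,
$$\frac{\tau(R\ell)}{\tau(\ell)}\le(\log R)^CT,\qquad\frac{\kappa(R\ell)}{\kappa(\ell/n_*)}\ge(\log R)^{-C}T,\qquad\text{where }T=\frac{\tau_0(R\ell')}{\tau_0(\ell')}.\tag{9}$$

By Eq. (4), $1\le T\le R^C$.

*Proof of the first inequality.* Let $U_k$ be squares of $kR\times kR$ cells, concentric up to one cell. We first show on the square lattice that every function $g(Y_{U_8})$ satisfies
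$$E\operatorname{Var}(g\mid Y_{U_8\setminus U_1})\lesssim w^CT\,\mathcal G_{U_4}(g).\tag{10}$$

Freeze the visible and hidden spins outside $U_4$, and put $f=\check g$. Then pass from $f$ to $F=E[\hat f|\sigma]$, this time using slow channels in $U_4$. Lemma 5 and Proposition 6 give
$$\|g-F\|^2+\tau_0(\ell')\,\mathcal E_{U_4}(F)\lesssim w^C\mathcal G_{U_4}(g).$$
By the definition of $\tau_0$,
$$\|g-P_{U_2}F\|^2\lesssim w^CT\,\mathcal G_{U_4}(g).$$
This is Eq. (10) with an additional conditioning on the spins outside $U_2$. By Lemma 5(iv), that conditioning changes the conditional law of $Y_{U_1}$ by at most a factor 2. Equation (10) follows.

Taking $g$ supported on one value of $Y_{U_8\setminus U_4}$, we see that Eq. (10) holds conditionally on each such value. The corresponding conditional laws of $Y_{U_4}$ on the two lattices are comparable. By Lemma 5(iv), they remain comparable when any boundary condition $\xi$ is imposed outside $U_8$. Both sides of Eq. (10) change by bounded factors under a bounded change of density. Hence it holds on the second lattice, given any $\xi$.

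Apply it there to $g=\hat f$, formed in $U_8$. Lemma 5(i) and (ii) give
$$V_{U_1}(f)\le\big\|f-E[g\mid Y_{U_8\setminus U_1},\xi]\big\|^2\lesssim w^CT\,\tau(\ell)\,\mathcal E_{U_9}(f).$$
Cover a square $Q$ of side $20R\ell$ by translates of $U_1$ and use Eq. (2). This gives the same bound for $V_Q(f)$ in terms of $\mathcal E_{2Q}(f)$. Smaller squares are handled by decreasing $\ell$. Squares of bounded size are harmless because $\tau(\ell)\to\infty$. ∎

*Proof of the second inequality.* Let $U$ have $R\times R$ cells. Let $U''\subset U'\subset U$ be squares of cells approximating $(1-2\zeta)U$ and $(1-\zeta)U$, with $\zeta$ a small constant. On the square lattice, Proposition 6 and truncation give a bounded function $f(\sigma_{U''})$ with
$$\|f-M_U\|\le\eta_*/2,\qquad\mathcal E(f)\lesssim1/\tau_0(R\ell').$$
In particular $\mathcal D_{U'}(f)\lesssim1/T$.

Put $g=E[f|Y_{U'}]$. By Lemma 5(iv), also conditioning on the spins outside $U'$ changes $g$ uniformly by $O(R^Ce^{-cR})$, which is negligible. Lemma 5(i) and (ii) therefore give
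$$\|f-g\|^2+\mathcal G_{U'}(g)\lesssim w^C/T .$$

Use the same function $g$ on the second lattice. This changes $\mathcal G_{U'}(g)$ by at most a factor 2. It changes $\|g-M_U\|$ by $o(1)$, by joint convergence of the magnetizations. The function $f_1=\check g$ is bounded and depends only on $U'$. By Lemma 5(iii),
$$\|f_1-g\|^2+\mathcal D_U(f_1)\lesssim w^C/T .$$

Let $\tilde Y$ be the output of the slow channels in $U$, and put $\psi=E[E[f_1|\tilde Y]\mid\sigma]$. The boundary condition is negligible as before, so
$$\|\psi-f_1\|^2+\kappa(\ell/n_*)\,\mathcal E(\psi)\lesssim w^C/T .$$

It remains to see that this error is small. The proof of Proposition 6 and Eq. (4) show that $\tau_0\asymp u$. Hence $T\gtrsim R^{7/4}$ and $w^C/T\to0$. For large $R$ we get $\|\psi-M_U\|\le\eta_*$, and $\psi$ depends only on $U$. ∎

*Proof of Theorem 1.* First take both lattices to be square, and put
$$a_R=\liminf_{\ell\to\infty}\tau_0(R\ell)/\tau_0(\ell).$$
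By Eq. (9), the ratio lies between $a_R/2$ and $(\log R)^Ca_R$ for all large $\ell$. Iterating, we find that the lower and upper limits of $\log\tau_0(r)/\log r$ both equal
$$\frac{\log a_R}{\log R}+O\Big(\frac{\log\log R}{\log R}\Big).$$
Letting $R\to\infty$ shows that they have a common finite value $z$. It also follows that $T=R^z(\log R)^{O(1)}$ for large $\ell'$.

For an arbitrary lattice, iterate both inequalities in Eq. (9) and then let $R\to\infty$. The result is
$$\limsup_{r\to\infty}\frac{\log\tau(r)}{\log r}\le z\le\liminf_{r\to\infty}\frac{\log\kappa(r)}{\log r}.$$
The last part of Eq. (4) proves the theorem. ∎

### C. Kagomé lattice and generalized Ising models

*Proof of Corollary 2.* Consider a model with spins $(\sigma,h)$, where $h$ splits into bounded independent clusters given $\sigma$. For functions of $\sigma$, its Dirichlet form is comparable to that of the marginal model. This bounds the marginal relaxation time by a constant times the extended one.

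Conversely, for $\bar f=E[f|\sigma]$ we have
$$\operatorname{Var}f=E\operatorname{Var}(f|\sigma)+\operatorname{Var}\bar f .$$
The first term is at most $C\mathcal E(f)$, by independence of the clusters. Let $A_x$ consist of $x$ and the clusters interacting with it. Then $V_{\{x\}}(\bar f)\le V_{A_x}(f)\lesssim\mathcal E_{A_x}(f)$, where the left side refers to the marginal model. The two relaxation times are therefore comparable.

For the Kagomé ferromagnet, the star-triangle transformation inserts one hidden spin in each triangle, as in Ref. [1]. Tracing out the visible spins of this machine leaves the honeycomb model. It is critical when the Kagomé coupling is $\frac14\ln(3+2\sqrt3)$. Both steps involve clusters of size one. ∎

Tracing out a periodic independent set of sites of degree four or six produces critical models with four- or six-spin interactions. These models have exponent $z$. So do the Boltzmann machines built from them by the method of Ref. [1], even when those machines have frustration and local fields.

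## IV. CONCLUSION AND DISCUSSION

We have shown that the SSF exponent of the critical planar Ising model exists. It takes one value on all doubly periodic isoradial lattices and on all models related to them by bounded hidden clusters. Within this class, changing the lattice or the Boltzmann machine cannot alter the exponent of the single-spin update.

The theorem concerns the inverse spectral gap on tori. It does not evaluate $z$, exclude subpolynomial corrections, or treat cluster updates. It also does not cover the model of Ref. [1] at nonzero three-spin coupling. Section III B uses only equilibrium estimates for the second lattice, which suggests a route to that case. We have not proved those estimates for it.

## APPENDIX A: SCREENING BY THE MAGNETIZATION

Here we prove Proposition 3. For the square lattice, a related approximation by smooth magnetic fields appears in Ref. [16], and a two-replica transmission estimate in Ref. [11]. Our proof combines two-replica percolation [17] with Gaussian stochastic localization [18].

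**Two replicas.** Let $\sigma,\sigma'$ be independent samples in the same fields. If $(\sigma,\sigma')$ equals $(+,-)$ at both ends of an edge, or $(-,+)$ at both ends, declare the edge *red* with probability $1-e^{-4J_e}$. In the first case call it $+$red. Given $\Delta=\{\sigma\ne\sigma'\}$, the red edges form the zero-field FK model on $\Delta$ with couplings $2J$.

Suppose that $\sigma$ is pinned to $+$ on some set, and $\sigma'$ to arbitrary values there. Let $\mathcal K$ be the union of the red clusters of the pinned disagreements. Given $\mathcal K$, the weights outside it are symmetric under exchange of the replicas. The two laws can thus be coupled to differ only on $\mathcal K$. In particular, their means at $x$ differ by $2P(x\in\mathcal K)$.

We next show that, under $\mu\otimes\mu$, an annulus of fixed shape contains a $+$red circuit with probability bounded below. Crossing estimates of this type on the square lattice appear in Ref. [19].

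With plus boundary conditions for both replicas, $\Delta$ has weight $Z^{\rm free}_{2J}(\Delta)Z^+_{2J}(\Delta^c)$. By Griffiths' inequality, $\log Z$ is supermodular in the nonnegative couplings and fields. Hence $\Delta$ satisfies the FKG condition [20] and increases stochastically with the domain. The red edges are therefore positively associated, and they too increase with the domain.

In a plus rectangle of size $s$, take small discs $B_1,B_2$ centered at points $x_1,x_2$ near its two ends. The functions $F_i=s^{1/8}P_{B_i}\sigma_{x_i}$ are bounded. Their covariance is bounded below, by (F3) and the explicit limiting correlations [13]. Exchanging the replicas on the red clusters that meet the support of $F_1$ bounds this covariance by a constant times the probability of a red connection between the two supports. Four such crossings give a red circuit. By symmetry, a $+$red circuit is at least half as likely.

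**A weak observation.** Let $Q$ have side $r$. Tile the middle third of the annulus by dyadic squares $B$ of side $s\ll r$. For $x$ in the cores $B/2$, observe $y_x=t\sigma_x+W_x(t)$, where the $W_x$ are independent Brownian motions. The posterior $\mu_y$ is the Ising model in the fields $y$.

Let $\nu_y^\pm$ be the posterior with $aQ$ pinned to $\pm$. The processes
$$\pi_\pm(t)=\mu_y(\sigma_{aQ}\equiv\pm)/\mu(\sigma_{aQ}\equiv\pm)$$
are martingales, bounded above and below by bounded density. Their quadratic variations grow at the rates $\pi_\pm^2\sum_x[\nu_y^\pm(\sigma_x)-\mu_y(\sigma_x)]^2$.

Fix a small constant $\vartheta$, and put $m_B=M_{B/2}$. Integrate these rates over $\vartheta\le ts^{7/4}\le2\vartheta$ and apply the Cauchy–Schwarz inequality. For some $t$ in that interval,
$$\sum_BE\big[\nu_y^+(m_B)-\nu_y^-(m_B)\big]^2\le C.\tag{A1}$$

Let $h_B(y)$ be the probability that $\mathcal K$ reaches $B$ under $\nu_y^+\otimes\nu_y^-$. The collar $\frac54B\setminus B$ is separated from all cores. By bounded density, it contains a $+$red circuit with probability at least $c$, for every $y$. Both events increase with $(\sigma,-\sigma')$ and with the edge variables. By FKG, the outermost such circuit belongs to $\mathcal K$ with probability at least $ch_B$. Conditioning on its exterior and using monotonicity gives
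$$\nu_y^+(m_B)-\nu_y^-(m_B)\ge c\,h_B(y)\,v_B(y),\tag{A2}$$
where $v_B$ is the difference between the posterior means of $m_B$ with plus and minus boundary conditions on $\frac54B$. It depends only on the observations in $B$.

When the observed sample has the corresponding boundary condition, each of these two means is a martingale. At time zero their difference is bounded below. By the covariance inequality in (F1), each has variance at most
$$Cts^2\big(s^{-15/8}s^{7/4}\big)^2\le C\vartheta .$$
For small $\vartheta$, bounded density then shows that $v_B\ge c$ with probability at least $1/2$, given all observations outside $B$. Also by bounded density, changing the observations in $B$ changes $h_B$ by a bounded factor. Equations (A1) and (A2) now give $\sum_BEh_B^2\le C$.

The tiles contain of order $r/s$ disjoint rings, and there are $O((r/s)^2)$ tiles. By the Cauchy–Schwarz inequality, some ring satisfies $\sum_BEh_B\le C$. With that ring pinned, changing one of its tiles changes the mean of $G$ by $O((s/r)^\theta)$, by the small patch bound. By monotonicity, the disagreement between $+$ and any other configuration on $aQ$ reaches $B$ with probability at most $h_B$. Therefore
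$$E|\operatorname{Cov}_y(G,F)|\lesssim(s/r)^\theta.\tag{A3}$$
Fix $s/r$ so that this is small. The function $G_1=E[\mu_y(G)|\sigma]$ then satisfies all three inequalities of Proposition 3. Equation (A3) gives the same conclusion with $F$ and $G$ exchanged.

**Passage to block averages.** We can write $G_1(\sigma)=E\,\Phi(\sqrt t\,\sigma+W)$, with $|\Phi|\le1$ and $W$ a standard Gaussian vector on the cores. Let $\bar\sigma$ be the average of $\sigma$ over a finer dyadic subdivision, and put $\tilde G=E\,\Phi(\sqrt t\,\bar\sigma+W)$. Gaussian smoothing makes $\tilde G$ coarse, with complexity independent of $r$ and $G$.

Let $e_\sigma$ be the density of $\sqrt t\,\sigma+W$ relative to $W$. The inner product of $e_\sigma$ and $e_{\sigma'}$ is $e^{t\sigma\cdot\sigma'}$. Bound the operator norm of $E[(e_\sigma-e_{\bar\sigma})^{\otimes2}]$ by its Hilbert–Schmidt norm. For independent samples $\sigma,\sigma'$ of $\mu$, this gives
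$$\|G_1-\tilde G\|^4\le E\big(e^{t\sigma\cdot\sigma'}-e^{t\bar\sigma\cdot\bar\sigma'}\big)^2 .$$
By Eq. (3) with $p=2$, both exponents have bounded exponential moments of all orders. The rescaled two-point function converges in $L^2$. Their difference therefore tends to zero in $L^2$ when we first let $r\to\infty$ and then refine the subdivision. This proves Proposition 3. ∎

## APPENDIX B: SLOW OBSERVABLE FROM A FROZEN BOUNDARY

Here we prove Lemma 7. We need two further results for the square lattice.

**(F4)** [11, Theorem 1.2]. Fix a target square $a'U$, with $a<a'<1$, and a band between it and $\partial U$, separated from both. Reveal the spins outside the band. Follow each interface entering the band until it returns or crosses. The unexplored spins keep the Gibbs law.

For every $\zeta'>0$, one can choose the levels of the band and finitely many regular Jordan curves around the target, each divided into finitely many plus and minus arcs. Up to scaling, these do not depend on $s$. For large $s$, outside an event of probability $O(\zeta')$, the exploration selects one of the curves. Pinning its plus arcs and then its minus arcs changes the law on the target by at most $\zeta'$ in total variation, summed over the two steps. Uniformity in $\xi$ follows from bounded density on the band.

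**(F5)** [21, Theorem 1.3]. In domains with finitely many plus and minus arcs, the rescaled bulk magnetization converges under Carathéodory convergence of the marked domains. Its limit is consequently continuous in the marked domain.

**Changing the boundary dynamics.** Suppose that two monotone dynamics differ by added pins of one sign. Their stationary versions can be coupled to be ordered at all times. The $L^1$ distance between the two values of $M_q$ is then the difference of their means. For coarse $G$, the quantity
$$\operatorname{Var}(H_tG)=\operatorname{Cov}\big(G(\sigma(0)),G(\sigma(2t))\big)$$
therefore changes by at most a constant times the sum of these differences, *uniformly in $t$*.

Apply this twice with (F4). The $M_q$ have bounded second moments, so small total variation implies close means. It now suffices to bound $\operatorname{Var}(H_tG)$ in each of finitely many signed domains $\Omega\subset U$, the interiors of the curves.

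Let $\Omega'$ be the image of a disc of radius slightly less than one under a Riemann map onto $\Omega$. Pin to $+$ the sectors of $\Omega\setminus\Omega'$ next to the plus arcs. Then pin the rest of this layer to $-$. By (F5), both steps change the means of the $M_q$ arbitrarily little. Thus the dynamics in $\Omega$ and in $\Omega'$ give nearly the same value of $\operatorname{Var}(H_tG)$.

Let $\pi$ be the marginal on $\Omega'$ of the Gibbs law in $\Omega$, and let $H^\pi_t$ be its heat-bath semigroup. It is monotone. The same two pinning steps change its rates monotonically and turn it into the ordinary dynamics in $\Omega'$. We may therefore replace $H_t$ by $H_t^\pi$. Choose the approximations so that all errors, including the exceptional event, add up to at most $\zeta/2$.

Suppose that $\operatorname{Var}_\pi(H^\pi_tG)>\zeta/2$. We construct a $c$-probe with $\mathcal E\le C/t$. This is impossible for $t>Ct_c(s)$, which proves the lemma. Constants may now depend on the finite list of domains.

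**Construction of the probe.** Put $M=M_{aU}$. Both $CM+G$ and $CM-G$ are increasing, and $H_t^\pi$ preserves monotonicity. By FKG, $\operatorname{Var}_\pi(H_t^\pi M)\ge c$. The same holds for a truncation $M'$ of $M$ at a high constant level. Put $\varphi=H^\pi_{2t}M'$. It is bounded and increasing, and
$$\operatorname{Cov}_\pi(\varphi,M)\ge\operatorname{Cov}_\pi(\varphi,M')\ge c .$$
Its Dirichlet form under $\pi$ is at most $C/t$. Since $\Omega'$ is separated from $\partial\Omega$, bounded density gives $\mathcal E(\varphi)\le C/t$ under $\mu$.

Partition $aU$ into squares $q$ of side $\delta s$, and let $m_q$ be the contribution of $q$ to $M$. The functions $m_q-P_{3q}m_q$ are orthogonal unless the squares are close. Their sum thus has norm $O(\delta^{7/8})$. For small fixed $\delta$, some $q$ satisfies
$$\operatorname{Cov}_\pi(P_{3q}\varphi,m_q)\ge c .$$

Let $\varphi_1$ be the odd part of $P_{3q}\varphi$. It is increasing and depends only on $\Omega'\setminus3q$. By the last bound and monotonicity, its mean is at least $c$ when both $q$ and $\partial\Omega$ are pinned to $+$.

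Now work under $\mu$. Explore the FK bonds from the outside up to the outermost open circuit in $\Omega\setminus\Omega'$. Explore them from the inside up to the innermost open circuit in $2q\setminus q$. In either annulus, stop at its far side if there is no circuit. Whatever the outcome, the spins form a zero-field ferromagnet. The conditional mean of $\varphi_1\sigma_x$ is then nonnegative by FKG.

If both circuits exist, let $s_1$ and $s_2$ be their spins. By oddness and monotonicity,
$$E[\varphi_1\mid s_1,s_2]=\alpha s_1+\beta s_2,\qquad\alpha,\beta\ge0,\qquad\alpha+\beta\ge c .$$
By (F2), $E[s_1s_2]\ge c$. If $x$ is connected to the outer circuit, the conditional mean of $\varphi_1\sigma_x$ is therefore $\alpha+\beta E[s_1s_2]\ge c$.

By FKG, these events occur together with probability at least $cP(x\leftrightarrow q)$. For the center $x_q$ of $q$ we have
$$\langle\sigma_{x_q}\sigma_x\rangle\lesssim s^{-1/8}P(x\leftrightarrow q).$$
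Hence $\langle\varphi\sigma_x\rangle=\langle\varphi_1\sigma_x\rangle\gtrsim s^{1/8}|x-x_U|^{-1/4}$ for $x\notin2U$. The odd part of $\varphi$, divided by a constant, is the required probe. ∎

## APPENDIX C: MAGNETIZATION FROM A SUM OF PROBES

Here we prove Lemma 8. Let $F$ and $F'$ be odd functions in squares of side comparable to $s$, at a large distance $ks$. Then
$$|\langle FF'\rangle|\lesssim\|F\|_1\|F'\|_1\,k^{-1/4}.\tag{C1}$$
Indeed, conditioning outside the doubled squares bounds each function by a constant times its $L^1$ norm. By oddness, only FK configurations connecting the two squares contribute. Their probability is $O(k^{-1/4})$, by (F2) and (F3).

Let $\varphi$ be a probe in $U$, and fix a small $\eta'>0$. Apply Proposition 3 in $2U$, and approximate the resulting coarse function by a polynomial, using the exponential moments. We obtain an odd polynomial $\Pi$ in block magnetizations with
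$$\|P_{2U}(\varphi-\Pi)\|_1\le\eta' .$$
For large $s$, it can be taken from a fixed finite list.

Up to normalization, the limiting plane correlations satisfy [13,22]
$$\langle\sigma_{z_1}\cdots\sigma_{z_n}\rangle^2=2^{-n/2}\sum_{\substack{\varepsilon\in\{\pm1\}^n\\ \sum_i\varepsilon_i=0}}\ \prod_{i<j}|z_i-z_j|^{\varepsilon_i\varepsilon_j/2}.$$
Move two groups of odd size to a large distance $k$. The leading terms have total charge $\pm1$ in each group. The correlation is therefore asymptotic to $k^{-1/4}$ times a product of one factor for each group. Equation (C1) and the product bound preceding Eq. (3) allow this limit to be integrated over the blocks.

Thus there is a number $\alpha$ such that the limiting correlation between $\Pi-\alpha M_U$ and a distant translate of itself, or of $M_U$, is $o(k^{-1/4})$. For small $\eta'$, the probe condition and Eq. (C1) give $c'\le\alpha\le C$.

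Put $\chi=\varphi/\alpha-M_U$. By Eq. (C1), its correlation with a translate at distance $ks$ is $O(\eta'k^{-1/4})$ for each sufficiently large fixed $k$, once $s$ is large. Sum $\chi$ over an $n\times n$ array of adjacent translates and multiply by $n^{-15/8}$. For a large fixed $n$, the result has variance $O(\eta')$.

Finally, tile a square $Q$ of side $r\gg ns$ by such arrays. Their errors are odd, so Eq. (C1) shows that the total normalized error again has variance $O(\eta')$, uniformly in $r$. The uncovered frame is negligible when $r/s$ is large. The sum over all translates,
$$\psi=\alpha^{-1}(s/r)^{15/8}\sum_j\varphi_j ,$$
therefore satisfies $\|\psi-M_Q\|\le\eta$ for small $\eta'$. The translates have disjoint supports, so $\mathcal E(\psi)\lesssim(s/r)^{7/4}\mathcal E(\varphi)$. ∎
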